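# The Guidance Margin: Rotation Has a Critical Weight, Extrapolation Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle Domain Guidance (ADG) replaces the extrapolation of classifier-free guidance (CFG) by a capped rotation, which bounds the norm of the guided prediction at every weight $\omega$. We ask whether it also keeps the sample in the requested class. For exact scores and the continuous-time stochastic sampler, we prove that the output law is absolutely continuous with respect to the conditional law, for all sub-Gaussian data, if and only if

$$\omega\le\omega^*=1+\frac{\pi}{3\arcsin(\sqrt{13}-2\sqrt3)}=8.378\ldots$$

Above $\omega^*$ there are two-point data sets on which ADG outputs, with probability arbitrarily close to one, a point far from both. This happens for DDIM and DDPM on every time grid. The cap $\pi/3$ used by ADG is exactly the largest cap that admits any weight above $4/3$. These results follow from a criterion for general nonlinear rules: the guided prediction must be at least as close to the conditional prediction as to the unconditional one. We also determine the exact worst-case amplification of rare events by ADG, and give norm-controlled rules that have no critical weight.

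## 1. Introduction

Conditional diffusion models are usually sampled with classifier-free guidance (Ho & Salimans, 2021), which extrapolates from the unconditional prediction of the clean sample through the conditional one. Large weights improve prompt alignment, but they inflate the latent and distort colors. Jin et al. (2025) therefore proposed Angle Domain Guidance, which multiplies the angle between the two predictions and caps the resulting turn at $\pi/3$. They bound the norm of each guided prediction, and note that the method otherwise has no formal guarantee.

A norm bound does not say where the sample ends. For CFG with exact scores, it ends in the support of the requested class at every weight. This is known for the stochastic sampler on compactly supported data (Azangulov et al., 2025), and for both samplers on disjoint convex classes (Cao et al., 2026). These proofs use the fact that the correction is a scalar multiple of the classifier gradient. ADG gives up that structure, as do other norm-controlled rules (Sadat et al., 2025; Zilberstein et al., 2026).

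In this paper we ask which nonlinear rules preserve the class. The answer is the sign of one quantity, which we call the margin (Theorems 3.2 and 3.3). Computing it for ADG gives the critical weight for every cap (Theorem 3.5). Below that weight, ADG can still make events of conditional probability $e^{-k^2}$ common, where $e^{-k}$ is the probability of the prompt, and we find the exact limiting law (Theorem 3.6). For the deterministic sampler, the same threshold governs convex targets, while a two-mode target can fail at every weight above one (Theorem 3.7). Section 4 removes the critical weight. To our knowledge, these are the first guarantees for the samples of ADG.

## 2. Background

### 2.1 Conditional Diffusion Model

The data law on $\mathbb R^d$, $d\ge2$, is

$$p_0=e^{-k}p_c+(1-e^{-k})\,p_{\rm rest},$$

where $p_c$ is the requested class and $e^{-k}>0$ is its prior probability. Throughout, $p_0$ is sub-Gaussian: $\int e^{\epsilon|x|^2}dp_0<\infty$ for some $\epsilon>0$. This includes compactly supported laws and finite Gaussian mixtures. Scores are exact.

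For the forward process $x_t\mid x_0\sim\mathcal N(\sqrt{\bar\alpha_t}x_0,\bar\beta_tI)$, we use the stochastic localization coordinates $s=\bar\alpha_t/\bar\beta_t$ and $Y_s=\sqrt{\bar\alpha_t}\,x_t/\bar\beta_t$ (Montanari, 2023). Sampling runs from pure noise at $s=0$ to $s=\infty$. For a law $\nu$, put

$$\psi_\nu(Y,s)=\log\int e^{\langle Y,x\rangle-s|x|^2/2}\,\nu(dx).$$

The conditional prediction, the unconditional prediction and the class posterior at $(Y_s,s)$ are

$$a=\nabla\psi_{p_c},\qquad b=\nabla\psi_{p_0},\qquad P_s=e^{-k+\psi_{p_c}-\psi_{p_0}}\le1 .$$

A *guidance rule* is a Borel map $\Phi(a,b)$ with $|\Phi(a,b)-a|\le\Lambda|a-b|$ for some constant $\Lambda$. Its stochastic and deterministic samplers are

$$dY_s=\Phi\,ds+dB_s,\qquad Y_0=0, \tag{1}$$

$$\frac{d(Y_s/\sqrt s)}{d\sqrt s}=\Phi,\qquad \lim_{s\to0}Y_s/\sqrt s=\xi\sim\mathcal N(0,I). \tag{2}$$

The output is $\lim_{s\to\infty}Y_s/s$. Statements about (2) apply to every absolutely continuous solution. Freezing $\Phi$ on the intervals of a grid $0=s_0<\dots<s_n<s_{n+1}=\infty$ gives the DDPM and DDIM samplers.

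### 2.2 Angle Domain Guidance

Let $w=\omega-1>0$. CFG is the rule $a+w(a-b)$. If $\gamma$ is the angle between $a$ and $b$, then ADG with cap $\theta$ is

$$\Phi(a,b)=\cos\varphi\;a+\frac{\sin\varphi}{\sin\gamma}\,\big(a-\operatorname{proj}_b a\big),\qquad \varphi=\min\{w\gamma,\theta\}. \tag{3}$$

When $a$ and $b$ are linearly dependent we set $\Phi=a$, which is the continuous extension at $\gamma=0$. Unless another cap is specified, ADG means $\theta=\pi/3$, as in Algorithm 1 of Jin et al. (2025).

## 3. Revisiting Angle Domain Guidance

### 3.1 The Margin of a Guidance Rule

Let $q(A)$ be the probability that the output of (1) exists and lies in $A$.

**Definition 3.1 (faithfulness and margin).** A rule is *faithful* if, for all data, $q$ is a probability measure and $q\ll p_c$. Its *margin* is

$$M(a,b)=|\Phi(a,b)-b|^2-|\Phi(a,b)-a|^2 .$$

A faithful rule almost surely outputs a point of $\operatorname{supp}p_c$. CFG has margin $(2\omega-1)|a-b|^2$.

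**Theorem 3.2 (Class preservation).** *If $M\ge0$ everywhere, the rule is faithful. Moreover, for $m>0$,*

$$p_c(A)\le e^{-m}\quad\Longrightarrow\quad q(A)\le\operatorname{erf}\!\big(\Lambda k/\sqrt m\big)+e^{-m/4}. \tag{4}$$

*If $|\Phi-a|^2\le CM$ everywhere for some $C>0$, then also $\mathrm{KL}(q\,\|\,p_c)\le Ck$.*

These bounds do not involve the dimension or the geometry of the data. Conversely, one pair with negative margin is enough to capture the sampler.

**Theorem 3.3 (Phantom modes).** *Suppose that $\Phi$ is continuous at $(y,z)$ and $M(y,z)<0$. Put $g=\Phi(y,z)$. For every $\varepsilon>0$ there are $r,c,k_0>0$ with the following property. Let $p_c$ be supported within distance $r$ of $y$, let $p_{\rm rest}$ be supported within distance $r$ of $z$, and let $k\ge k_0$. Then, with probability at least $1-2de^{-ck}$, we have $P_s\to0$ and every limit point of $Y_s/s$ lies within $\varepsilon$ of $g$.*

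*This holds for (1), for (2), and for their discretizations on every grid. For point masses at $y$ and $z$, the continuous-time output on this event is exactly $g$.*

A negative margin forces $g\ne y$. Hence **a continuous rule is faithful if and only if its margin is nonnegative**. The same equivalence holds for (3), which is continuous at linearly independent pairs and has margin $|a-b|^2$ at the others.

We outline the mechanism here and give full proofs in Appendices B and C. The following identity extends Lemma 1 of Azangulov et al. (2025) from scalar weights to arbitrary rules.

**Lemma 3.4.** *Along (1), $\;d\log P_s=\tfrac12M\,ds+\langle a-b,dB_s\rangle$.*

The process $\log P_s$ starts at $-k$ and cannot exceed zero. If $M\ge0$, its martingale part is therefore bounded above and has finite quadratic variation. The total guidance energy is then finite, even when its expectation is infinite. If $M(y,z)<0$, the sampler moves toward a point that the classifier assigns to the wrong class, and guidance never switches off.

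### 3.2 The Critical Weight of ADG

Set $\Gamma(0)=0$ and, for $0<\varphi\le\pi/3$,

$$\Gamma(\varphi)=\arcsin\frac{1-\cos\varphi}{\cot(\varphi/2)+\sqrt{\cot^2(\varphi/2)+\cos^2\varphi}} . \tag{5}$$

**Theorem 3.5 (Critical weight).** *ADG with cap $\theta\in(0,\infty]$ is faithful if and only if $\omega\le\omega^*(\theta)$, where*

$$\omega^*(\theta)=\begin{cases}1+\theta/\Gamma(\theta),&\theta\le\pi/3,\\ 4/3,&\theta>\pi/3.\end{cases}$$

*In particular, $\omega^*(\pi/3)=\omega^*=8.378\ldots$ For $\theta\le\pi/3$ and $\omega\le\omega^*(\theta)$, inequality (4) holds with $\Lambda=\omega$. For $\omega>\omega^*(\theta)$, Theorem 3.3 applies to some pair $(y,z)$.*

The angle $\Gamma(\varphi)$ is the smallest disagreement between the predictions that can support a turn of $\varphi$. ADG reaches its full turn at disagreement $\theta/w$, which falls below $\Gamma(\theta)$ once $w$ is large.

The jump at $\theta=\pi/3$ has a different cause. If $b$ is short and almost opposite to $a$, the margin essentially compares $|\Phi|$ with $|\Phi-a|$. These are equal when $0$, $a$ and $\Phi$ form an equilateral triangle.

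### 3.3 Rare-Event Amplification in ADG

A faithful rule cannot create impossible samples, but it can promote unlikely ones. Let $R_\omega(k,m)$ be the supremum of $q(A)$ under ADG, over all dimensions, all data with class probability $e^{-k}$, and all $A$ with $p_c(A)\le e^{-m}$.

**Theorem 3.6 (Rare-event amplification).** *For every $\lambda>0$,*

$$\lim_{k\to\infty}R_\omega(k,\lambda k^2)=\begin{cases}0,&1<\omega<4/3,\\[2pt] \operatorname{erf}\!\big(\kappa_\omega/(2\sqrt\lambda)\big),&4/3\le\omega\le\omega^*,\\[2pt] 1,&\omega>\omega^*,\end{cases}$$

*where $\kappa_\omega=1$ for $\omega<\omega^*$ and $\kappa_{\omega^*}=\frac12\sqrt{7+\sqrt{39}}$.*

The scale $m\asymp k^2$ in (4) is therefore sharp. For CFG the corresponding limit is zero at every weight, because its KL divergence is $O(k)$. ADG admits no such KL bound once $\omega\ge4/3$.

The square comes from pairs with vanishing margin. At such a pair, $\log P_s$ is essentially a Brownian motion and needs time of order $k^2$ to climb from $-k$ to zero. Guidance acts at full strength during all of that time.

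### 3.4 Deterministic Sampling

**Theorem 3.7 (Deterministic sampling).**

*(i) Let $p_0$ have compact support and let $K=\operatorname{supp}p_c$ be convex. Suppose either that the rule is ADG with $\omega<\omega^*$ and $0\notin\operatorname{supp}p_0$, or that it satisfies $|\Phi-a|^2\le CM$ for some $C>0$. Then every solution of (2) satisfies $\operatorname{dist}(Y_s/s,K)\to0$.*

*(ii) For every $\omega>1$ there is a uniform law on four points of $\mathbb R^2$, two of them in the requested class, on which (2) with ADG outputs the midpoint of those two with positive probability.*

Part (i) and Theorem 3.3 show that $\omega^*$ is also the deterministic threshold for convex targets in compactly supported data that avoid the origin. We make no claim for (2) at $\omega=\omega^*$ on such data. Part (ii) shows that convexity cannot be dropped. When $\omega\le\omega^*$, the stochastic sampler avoids this midpoint almost surely.

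## 4. Guidance without a Critical Weight

### 4.1 Motivation

As $\varphi\to0$, formula (5) gives $\Gamma(\varphi)\sim\varphi^3/8$, so $\omega^*(\theta)\sim8/\theta^2$. Lowering a fixed cap delays failure but never removes it. To work at all weights, the cap must shrink with the disagreement $\gamma$, at least as fast as $2\gamma^{1/3}$.

### 4.2 Methodology

The first remedy changes one line of ADG.

**Algorithm 1. ADG with a cube-root cap (one step).**

1. Compute the predictions $a,b$ and their angle $\gamma$.
2. Set $\varphi=\min\{(\omega-1)\gamma,\ (7\gamma)^{1/3},\ \pi/3\}$.
3. Form $\Phi$ by (3) with this $\varphi$, and take a sampler step.

**Proposition 4.1.** *Let $f:[0,\pi]\to[0,\pi/2]$ be continuous and nondecreasing, with $f(\gamma)=O(\gamma)$. Rule (3) with $\varphi=f(\gamma)$ is faithful if and only if $f(\pi)\le\pi/3$ and $\Gamma(f(\gamma))\le\gamma$ for all $\gamma$. In particular, the rule of Algorithm 1 is faithful for every $\omega>1$, and it keeps the ADG bound $|\Phi|\le\sqrt2|a|$.*

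The second remedy is to extrapolate first and control the norm afterwards.

**Proposition 4.2.** *Let $\Phi(a,b)$ be a measurably chosen nearest point to $a+w(a-b)$ in a closed set containing $a$. The set may depend on $(a,b)$. Then $|\Phi-a|^2\le wM$. Consequently, at every weight the rule is faithful, $\mathrm{KL}(q\,\|\,p_c)\le(\omega-1)k$, and Theorem 3.7(i) applies.*

For the sphere of radius $|a|$, this is the "Simplified ADG" that Jin et al. (2025, Appendix E) offer for ease of integration. It thus has a guarantee that their main algorithm lacks. The proposition also covers the purely orthogonal update of Sadat et al. (2025) without momentum or clipping, and the capped extrapolation of Peng & Ma (2026).

## 5. Worked Examples

The following values come from the closed forms. We ran no experiments.

| Cap $\theta$ | $\pi/6$ | $\pi/4$ | $\pi/3$ | above $\pi/3$, or no cap |
|---|---|---|---|---|
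| $\omega^*(\theta)$ | 30.56 | 14.21 | 8.38 | $4/3$ |

Take $|y|=1$ and $|z|=\rho$, at angle $\gamma=\pi/(3w)$. By (9) below, the margin of ADG is $\rho^2-\rho\cos\gamma+\sqrt3\sin\gamma$.

At $\omega=10$ and $\rho=1/2$, the margin is about $-0.046$. The phantom lies at distance $0.95$ from $y$ and $0.92$ from $z$. Its norm is $1.05$, so a norm check would hardly detect it.

At $\omega=20$, the margin is already negative for $\rho=0.88$. As $\omega\to\infty$ it tends to $-\rho(1-\rho)$. Every spherical shell of positive thickness therefore contains data that produce a phantom at large weights.

## 6. Discussion

The critical weight is a worst-case quantity. It does not conflict with the good image metrics that Jin et al. report at $\omega=10$ and $15$. Failure in Theorem 3.3 requires the margin to stay negative along the trajectory. The margin costs no extra network evaluations, so one can measure directly how often this happens in a trained model.

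Our positive results concern exact scores and continuous time. The phantom examples use classes of different norms, and we do not determine the threshold for data lying exactly on a sphere. Algorithm 1 agrees with ADG at small angles, so it does not remove the deterministic trap of Theorem 3.7(ii).

## 7. Conclusion

The sign of the margin decides whether a guidance rule preserves the requested class under stochastic sampling. ADG does so exactly up to $\omega^*=8.378\ldots$, and its cap is the largest that permits substantial guidance. A cube-root cap, or projection after extrapolation, gives norm control with no such limit.

## References

- Ashiq, M. H., Arora, S., Harish, A. N., Kharbanda, I., Tseng, H. Y., and Chrysos, G. G. Why DDIM hallucinates more than DDPM: A theoretical analysis of reverse dynamics. arXiv:2605.06831, 2026.
- Azangulov, I., Potaptchik, P., Li, Q., Aamari, E., Deligiannidis, G., and Rousseau, J. Adaptive diffusion guidance via stochastic optimal control. arXiv:2505.19367, 2025.
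- Cao, R., Wu, Y., and Chandramoorthy, N. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.
- Chidambaram, M., Gatmiry, K., Chen, S., Lee, H., and Lu, J. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
- Ho, J. and Salimans, T. Classifier-free diffusion guidance. NeurIPS Workshop on Deep Generative Models, 2021.
- Jin, C., Xiao, Z., Liu, C., and Gu, Y. Angle domain guidance: Latent diffusion requires rotation rather than extrapolation. ICML, 2025. arXiv:2506.11039.
- Karatzas, I. and Shreve, S. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
- Li, G. and Jiao, Y. Provable efficiency of guidance in diffusion models for general data distribution. arXiv:2505.01382, 2025.
- Montanari, A. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- Peng, J. and Ma, Z. Classifier-free guidance in flow matching: Non-autonomous potentials, overshoot, and posterior-mean control. arXiv:2609.24287, 2026.
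- Sadat, S., Hilliges, O., and Weber, R. M. Eliminating oversaturation and artifacts of high guidance scales in diffusion models. ICLR, 2025.
- Zilberstein, N., et al. A geometric analysis of density and amplitude coupling in classifier-free guidance. arXiv:2612.05170, 2026.

## A. Related Work

### A.1 Theoretical Analyses of Support under Guidance

**Comparison to Azangulov et al. (2025).** This is the closest work. For compactly supported data and bounded scalar weights $w$ uniformly above $-1/2$, it combines Itô's formula for the log classifier probability with Girsanov's theorem, obtaining a KL bound and support recovery. Li & Jiao (2025) independently study the reciprocal classifier probability. Lemma 3.4 and the last assertion of Theorem 3.2 directly extend the argument of Azangulov et al. By Theorem 3.6, a KL bound of that form is false for ADG at $\omega\ge4/3$. We use instead the classical principle that almost surely finite drift energy gives absolute continuity. The converse, the thresholds and the limiting law have no counterpart in their work.

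**Comparison to Cao et al. (2026).** They prove convergence of CFG to the target support for disjoint compact convex classes with a target density bounded below. They also treat fine discretizations, which our positive results do not. Theorem 3.7(i) extends their continuous-time deterministic result to nonlinear rules, and needs no densities, disjointness, or convexity of the other classes. Uniform laws on two small balls satisfy their hypotheses, so Theorem 3.3 shows that their conclusion fails for ADG above $\omega^*$.

**Comparison to Chidambaram et al. (2024) and Ashiq et al. (2026).** The first work shows that score errors can drive CFG off the support. The second studies DDIM trajectories that stall between modes. The failures proved here occur with exact scores and exact integration, and are caused by the guidance rule.

### A.2 Norm-Controlled Guidance

**Comparison to Jin et al. (2025) and later methods.** Jin et al. analyze CFG and bound a single ADG prediction. Peng & Ma (2026) and Zilberstein et al. (2026) likewise enforce norm constraints on individual predictions. Our statements concern the final sample.

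## B. Proof of Lemma 3.4 and Theorem 3.2

From now on, write $G=\Phi-a$.

**Well-posedness.** Let $\nu\in\{p_c,p_0\}$. Sub-Gaussianity and Jensen's inequality give $|\psi_\nu(Y,s)|\le C_T(1+|Y|^2)$ for $s\le T$. Since $\psi_\nu$ is convex in $Y$, its gradient has linear growth, and so does $\Phi$.

A Borel drift of linear growth has a weak solution, unique in law, whose law on each $[0,T]$ is given by Girsanov's formula (Karatzas & Shreve, 1991, Corollary 3.5.16 and Propositions 5.3.6 and 5.3.10). Let $\mathbf Q$ be the path law of (1), and let $\mathbf Q_0$ be the path law when $\Phi=a$. Then $\mathbf Q_0$ is the law of $sX+B_s$ with $X\sim p_c$ independent of $B$ (Montanari, 2023). Under $\mathbf Q_0$ the output therefore exists and has law $p_c$.

**The identity.** Differentiating under the integral gives $\partial_s\psi_\nu+\frac12\Delta\psi_\nu=-\frac12|\nabla\psi_\nu|^2$. By Itô's formula,

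$$d\psi_\nu=\tfrac12\big(|\Phi|^2-|\Phi-\nabla\psi_\nu|^2\big)ds+\langle\nabla\psi_\nu,dB_s\rangle .$$

Subtracting the two instances proves Lemma 3.4.

**Energy.** Assume $M\ge0$, and put $N_s=\int_0^s\langle a-b,dB\rangle$. Since $\log P_s\le0$, we have $k-N_s\ge\frac12\int_0^sM\ge0$. Thus $k-N$ is a nonnegative local martingale, hence a supermartingale, and

$$\mathbb E_{\mathbf Q}\int_0^\infty M\,ds\le2k. \tag{6}$$

Also, $N$ is a time-changed Brownian motion that never exceeds $k$. The reflection principle gives

$$\mathbf Q\Big(\int_0^\infty|a-b|^2ds\ge v\Big)\le\operatorname{erf}\big(k/\sqrt{2v}\big). \tag{7}$$

In particular, $\mathcal E=\int_0^\infty|G|^2ds\le\Lambda^2\int_0^\infty|a-b|^2ds$ is finite almost surely.

**Change of measure.** Let $\tau_v$ be the first time that $\int_0^s|G|^2$ reaches $v$. Under $\mathbf Q_0$, define

$$Z=\exp\Big(\int_0^{\tau_v}\langle G,dY_s-a\,ds\rangle-\tfrac12\int_0^{\tau_v}|G|^2ds\Big).$$

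The stochastic integral has quadratic variation at most $v$. Hence $\mathbb E_{\mathbf Q_0}Z=1$ and $\mathbb E_{\mathbf Q_0}Z^\alpha\le e^{\alpha(\alpha-1)v/2}$ for $\alpha>1$.

The measures $\mathbf Q$ and $Z\mathbf Q_0$ agree on $\mathcal F_T$-measurable subsets of $\{\tau_v>T\}$. Letting $T\to\infty$ and applying the monotone class theorem, they agree on $\{\tau_v=\infty\}$, which contains $\{\mathcal E<v\}$. So every path event $\mathcal A$ satisfies

$$\mathbf Q(\mathcal A)\le\mathbf Q(\mathcal E\ge v)+\mathbb E_{\mathbf Q_0}[Z\mathbf 1_{\mathcal A}].$$

Letting $v\to\infty$ shows $\mathbf Q\ll\mathbf Q_0$, which proves faithfulness. If $p_c(A)\le e^{-m}$ and $v<2m$, Hölder's inequality with $\alpha=\sqrt{2m/v}$ gives

$$q(A)\le\mathbf Q(\mathcal E\ge v)+\exp\!\big(-(\sqrt m-\sqrt{v/2})^2\big). \tag{8}$$

Taking $v=m/2$ and using (7) proves (4).

Finally, suppose $|G|^2\le CM$. By (6), the relative entropy of $\mathbf Q$ with respect to $\mathbf Q_0$ on $\mathcal F_T$ is $\frac12\mathbb E_{\mathbf Q}\int_0^T|G|^2\le Ck$. Let $T\to\infty$ and apply data processing. ∎

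## C. Proof of Theorem 3.3

Put $\delta=-M(y,z)/4$, and let $\mathsf B(x,r)$ denote a closed ball. Decrease $\varepsilon$ if necessary, and choose $r$ so that

- $\frac12(|x-z'|^2-|x-y'|^2)\le-\delta$ for all $x\in\mathsf B(g,\varepsilon)$, $y'\in\mathsf B(y,r)$ and $z'\in\mathsf B(z,r)$;
- $\Phi$ maps $\mathsf B(y,r)\times\mathsf B(z,2r)$ into $\mathsf B(g,\varepsilon)$.

Set $L=|y-z|+2r$. We always have $|a-y|\le r$ and $|b-z|\le r+LP_s$. The guided prediction thus lies in $\mathsf B(g,\varepsilon)$ whenever $P_s\le r/L$.

Each sampler has the form $Y_s=s\bar\Phi_s+\zeta_s$, where $\bar\Phi_s$ is a weighted average of earlier guided predictions and $\zeta_s$ is $B_s$ or $\sqrt s\,\xi$. Define

$$E=\{L|\zeta_s|\le(\delta s+k)/2\ \text{ for all }s\}.$$

In both cases $\mathbb P(E^c)\le2d\,e^{-\delta k/(2dL^2)}$. For $B_s$, apply the formula $\mathbb P(\exists s:W_s>\alpha s+\beta)=e^{-2\alpha\beta}$ to each signed coordinate. For $\sqrt s\,\xi$, note that $E^c\subset\{|\xi|^2>\delta k/L^2\}$.

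Work on $E$, and suppose that all predictions before time $s$ lie in $\mathsf B(g,\varepsilon)$. The log likelihood ratio of any $y'\in\mathsf B(y,r)$ to any $z'\in\mathsf B(z,r)$ is

$$\tfrac s2\big(|\bar\Phi_s-z'|^2-|\bar\Phi_s-y'|^2\big)+\langle\zeta_s,y'-z'\rangle\le(k-\delta s)/2 .$$

For $k\ge1$ this gives $P_s\le2e^{-(k+\delta s)/2}$. Choose $k_0\ge1$ with $2e^{-k_0/2}<r/L$. The continuous process $P_s$ then has no first time at which it reaches $r/L$.

Hence all predictions lie in $\mathsf B(g,\varepsilon)$ and $P_s\to0$. Since $\zeta_s/s\to0$ almost surely, the claim about limit points follows. For point masses, $a=y$ and $b\to z$, so in continuous time $\bar\Phi_s\to g$. ∎

## D. Proof of Theorem 3.5

Dependent pairs have $G=0$ and $M\ge0$, so we consider only independent pairs. By homogeneity, take $|a|=1$ and $|b|=\rho$. Let $n$ be the unit vector along $a-\operatorname{proj}_ba$. Then $\Phi=\cos\varphi\,a+\sin\varphi\,n$, with $\langle n,a\rangle=\sin\gamma$ and $\langle n,b\rangle=0$. Expanding gives

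$$M=\rho^2-2\rho\cos\varphi\cos\gamma+2\cos\varphi-1+2\sin\varphi\sin\gamma, \tag{9}$$

$$|G|^2=2(1-\cos\varphi)(1-\sin\varphi\sin\gamma),\qquad|\Phi|^2=1+\sin2\varphi\sin\gamma. \tag{10}$$

**ADG is a guidance rule.** We have $|a-b|\ge\sin\gamma$ for $\gamma\le\pi/2$, and $|a-b|\ge1$ otherwise. For any cap, (10) gives $|G|\le\sqrt2w\gamma\le\sqrt2\pi w|a-b|$. For $\theta\le\pi/3$ it gives $|G|\le\min\{w\gamma,1\}$. Since $1/\sin\gamma\le1+1/\gamma$ on $(0,\pi/2]$, we may then take $\Lambda=\omega$.

**Obtuse angles.** If $\varphi\le\pi/3$ and $\gamma\ge\pi/2$, then

$$M\ge\rho^2+2\cos\varphi-1\ge\rho^2,\qquad |G|\le1\le|a-b|. \tag{11}$$

**Acute angles.** Let $\varphi\le\pi/3$ and $\gamma<\pi/2$. Completing the square in (9),

$$M=(\rho-\cos\varphi\cos\gamma)^2+\mu,\qquad\mu=\cos^2\!\varphi\,\sin^2\!\gamma+2\sin\varphi\sin\gamma-(1-\cos\varphi)^2. \tag{12}$$

For fixed $\varphi$, the quantity $\mu$ increases with $\sin\gamma$ and vanishes at $\sin\gamma=\sin\Gamma(\varphi)$. Therefore

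$$M\ge0\text{ for all }\rho>0\quad\Longleftrightarrow\quad\gamma\ge\Gamma(\varphi). \tag{13}$$

The ratio $\Gamma(\varphi)/\varphi$ is strictly increasing on $(0,\pi/3]$. Indeed, $(1-\cos\varphi)/\varphi$ increases, the denominator in (5) decreases, and $\arcsin(x)/x$ increases.

**Caps $\theta\le\pi/3$.** If $w\le\theta/\Gamma(\theta)$, then $\Gamma(\varphi)\le\varphi\,\Gamma(\theta)/\theta\le\varphi/w\le\gamma$, so $M\ge0$ everywhere. Otherwise $\gamma=\theta/w$ violates (13). At $\theta=\pi/3$, formula (5) gives $\sin\Gamma=1/(2\sqrt3+\sqrt{13})=\sqrt{13}-2\sqrt3$.

**Caps $\theta>\pi/3$.** If $w\le1/3$, the rule coincides with the one capped at $\pi/3$, so $M\ge0$. Otherwise $\varphi_1=\min\{w\pi,\theta\}>\pi/3$. If $\varphi_1\le\pi$, let $\gamma\to\pi$ and $\rho\to0$ in (9), which gives $M\to2\cos\varphi_1-1<0$. If $\varphi_1>\pi$, take $\gamma=\pi/w$ and let $\rho\to0$, which gives $M\to-3$.

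Theorems 3.2 and 3.3 complete the proof. ∎

We record two consequences for later use.

**Lemma D.1.** *For ADG, the following hold with constants independent of the dimension.*

*(a) If $\omega<\omega^*$, then $|G|^2\le CM$ whenever $\gamma\le\pi/2$. If $\omega<4/3$, this holds for all $\gamma$.*

*(b) If $\omega\le\omega^*$ and $\eta>0$, then $|G|^2\le(1+\eta)\kappa_\omega^2|a-b|^2+C_\eta M$ everywhere.*

*Proof.* For $\omega<\omega^*$ we have $\Gamma(\varphi)<\gamma$, so $\mu$ is a positive continuous function of $\gamma\in(0,\pi/2]$. Also $\mu\sim(1+2w)\gamma^2$ as $\gamma\to0$. Thus $M\ge c\gamma^2$, while $|G|\le w\gamma$. For $\omega<4/3$ and $\gamma\ge\pi/2$, (11) gives $M\ge2\cos(w\pi)-1>0$ and $|G|\le1$. This proves (a). Together with (11), it also proves (b) for $\omega<\omega^*$.

Let $\omega=\omega^*$. For $0<\gamma\le\pi/2$, the margin vanishes only at $\gamma_*=\Gamma(\pi/3)$, $\rho_*=\frac12\cos\gamma_*$. At that point,

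$$\frac{|G|^2}{|a-b|^2}=\frac{4-2\sqrt3\sin\gamma_*}{1+3\sin^2\gamma_*}=\frac{7+\sqrt{39}}4 .$$

So (b) holds near $(\gamma_*,\rho_*)$ by continuity. Elsewhere in the acute range, (12) again gives $M\ge c\gamma^2$. The obtuse range is covered by (11). ∎

## E. Proof of Theorem 3.6

Put $m=\lambda k^2$. For $\omega<4/3$, Lemma D.1(a) and Theorem 3.2 give $\mathrm{KL}(q\|p_c)\le Ck$, so $q(A)\le(Ck+\log2)/m\to0$. For $\omega>\omega^*$, apply Theorem 3.3 to point masses with $A=\{g\}$. Now let $4/3\le\omega\le\omega^*$, and fix $\eta\in(0,1/2)$.

### E.1 Upper Bound

Lemma D.1(b), (6), (7) and Markov's inequality give

$$\mathbf Q\big(\mathcal E\ge2(1-\eta)m\big)\le\operatorname{erf}\Big(\frac{\kappa_\omega}{2\sqrt\lambda}\sqrt{\frac{1+\eta}{1-2\eta}}\Big)+\frac{C_\eta k}{\eta m}.$$

Insert this in (8) with $v=2(1-\eta)m$. Let $k\to\infty$, and then $\eta\to0$.

### E.2 Lower Bound

**The data.** Take $(\gamma_0,\rho_0)=(\pi-k^{-2},k^{-2})$ if $\omega<\omega^*$, and $(\gamma_0,\rho_0)=(\gamma_*,\rho_*)$ if $\omega=\omega^*$. In $\mathbb R^2$, set

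$$y=(\cos\gamma_0,\sin\gamma_0),\qquad y'=\tfrac12y+\tfrac{\sqrt3}2e_2,\qquad z=(\rho_0,0).$$

Let $p_c=(1-e^{-m})\delta_y+e^{-m}\delta_{y'}$, $p_{\rm rest}=\delta_z$ and $A=\{y'\}$. Write $D=|y'-y|$. By (9) and (10) with $\varphi=\pi/3$, for large $k$,

$$|y'-z|^2-|y'-y|^2=O(k^{-2}),\qquad 0.87\le D^2\le1,\qquad D/|y-z|\to\kappa_\omega .$$

Let $H_s$ be the posterior log odds of $y'$ against $y$, and $J_s$ those of $y$ against $z$. Then $H_0=-m+o(1)$, $J_0=-k+o(1)$, and $P_s/(1-P_s)=e^{J_s}(1+e^{H_s})$. Moreover,

$$dH=\big\langle\Phi-\tfrac{y+y'}2,\,y'-y\big\rangle ds+\langle y'-y,dB\rangle,$$

$$dJ=\tfrac12\big(|\Phi-z|^2-|\Phi-y|^2\big)ds+\langle y-z,dB\rangle .$$

Put $\ell=k^{1/4}$. Let $\tau$ be the first time that $\log P_s=-\ell$, and $\sigma$ the first time that $H_s=-\ell$. We have $\tau<\infty$ almost surely, because $P_s\to1$ under $\mathbf Q_0$ and $\mathbf Q\ll\mathbf Q_0$.

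**Step 1: before $\tau$, the drift of $H$ is at least $0.09$.** The prediction $a$ lies on the segment $[y,y']$. Since $|y|=1\le|y'|$ and $D\le1$, we have $|a|\ge\sqrt3/2$. Before $\tau$ we have $b=z+O(e^{-\ell})$, so the direction of $b$ is $e_1+o(k^{-2})$. Hence $a$ lies strictly above the line spanned by $b$, and

$$\Phi=\cos\varphi\,a+|a|\sin\varphi\,e_2+O(k^{-2}).$$

If $\omega<\omega^*$, then $\gamma\ge2\pi/3-o(1)$. As $w\ge1/3$, this gives $\varphi\in[2\pi/9-o(1),\pi/3]$. The drift is then at least $-\frac12\cos\varphi+\frac34\sin\varphi-o(1)>0.09$.

If $\omega=\omega^*$, then $\varphi=\pi/3-o(1)$, so $\Phi=y'+\frac12(a-y)+\frac{\sqrt3}2(|a|-1)e_2+o(1)$. Since $0\le\langle e_2,y'-y\rangle\le1$, the drift is at least $\frac12D^2-\frac{\sqrt3}2(1-\frac{\sqrt3}2)-o(1)>0.09$.

**Step 2: the rare point catches up before $\tau$.** Before $\tau\wedge\sigma$ we also have $a=y+O(e^{-\ell})$, and so $\Phi=y'+O(k^{-2})$. The drift of $H$ is then $D^2/2+O(k^{-2})$, and that of $J$ is $O(k^{-2})$. Put $T=2(1+\eta)m/D^2$ and

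$$E=\Big\{\max_{s\le T}\langle y-z,B_s\rangle\le(1-\eta)k,\quad\langle y'-y,B_T\rangle\ge-\eta m/2\Big\}.$$

The second condition has probability tending to one. By the reflection principle,

$$\mathbb P(E)\to\operatorname{erf}\Big(\frac{(1-\eta)\kappa_\omega}{2\sqrt{\lambda(1+\eta)}}\Big). \tag{14}$$

On $E$, we have $\log P_s\le-\eta k+O(1)$ up to time $\tau\wedge\sigma\wedge T$, so $\tau>\sigma\wedge T$. If $\sigma>T$, then $H_T\ge\eta m/2-O(1)>0$, which contradicts the definition of $\sigma$. Therefore, for large $k$,

$$E\subset E'=\{\sigma<\tau,\ \log P_\sigma\le-\eta k/2\}\in\mathcal F_\sigma .$$

**Step 3: the rare point wins.** Condition on $\mathcal F_\sigma$ and work on $E'$. The drift and diffusion coefficient of $\log P_s$ are bounded uniformly in $k$. So for some $c=c(\eta)>0$, we have $\tau-\sigma\ge ck$ with probability $1-o(1)$. Also with probability $1-o(1)$,

$$\langle y'-y,B_{\sigma+r}-B_\sigma\rangle\ge-\ell-0.04r\quad\text{for all }r\ge0 .$$

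On these two events, Step 1 gives $H_\tau\ge0.05ck-2\ell$.

Given $\mathcal F_\tau$, the process $Y_{\tau+s}-Y_\tau$ solves (1) for the posterior data at $(Y_\tau,\tau)$. For those data the class has probability $e^{-\ell}$, and $y$ has conditional mass at most $e^{-H_\tau}$. By (4), the conditional probability of output $y$ is at most

$$\operatorname{erf}\big(\omega\ell/\sqrt{H_\tau}\big)+e^{-H_\tau/4}=o(1).$$

By faithfulness the output is otherwise $y'$. Hence $q(A)\ge\mathbb P(E)-o(1)$. Letting $\eta\to0$ in (14) finishes the proof. ∎

## F. Proof of Theorem 3.7

### F.1 Convex Targets

Put $s=e^{2u}$ and $x=Y_s/s$. Equation (2) becomes $dx/du=\Phi-x$, so $x$ is bounded for $u\ge0$. For $\nu\in\{p_c,p_0\}$, define

$$F_\nu(x,u)=-\frac1s\log\int e^{-s|x-y|^2/2}\,\nu(dy).$$

By monotonicity of $L^s$ norms, $F_\nu$ decreases to $\frac12\operatorname{dist}(x,\operatorname{supp}\nu)^2$ as $u\to\infty$. By Dini's theorem the convergence is locally uniform.

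Let $\mathbb E_\nu$ denote posterior expectation. Then $\partial_uF_\nu=\mathbb E_\nu|x-y|^2-2F_\nu\le0$, so

$$\operatorname{dist}(x,\operatorname{supp}\nu)^2\le\mathbb E_\nu|x-y|^2\le2F_\nu .$$

Thus $\partial_uF_\nu=o(1)$, locally uniformly.

Set $h=F_{p_c}-F_{p_0}$ and $V=\mathbb E_{p_0}|y-b|^2$. We have $h\ge-k/s$ and $\nabla h=b-a$. Convexity gives $a\in K$, so $|x-a|^2\ge2F_{p_c}-o(1)$. Also $|x-b|^2\le2F_{p_0}-V$. Along the trajectory,

$$\frac{dh}{du}=\tfrac12\big(|x-b|^2-|x-a|^2-M\big)+o(1)\le-h-\tfrac12(M+V)+o(1).$$

Integrating, and using $h\ge-k/s$ and $M\ge0$, we obtain

$$\int_0^ue^{u'-u}(M+V)\,du'\to0 .$$

Under either hypothesis, $|G|^2\le C'(M+V)$. For ADG with $\gamma\le\pi/2$, this is Lemma D.1(a). For $\gamma\ge\pi/2$, $G$ is bounded, and (11) gives

$$M+V\ge|b|^2+V=\mathbb E_{p_0}|y|^2\ge\operatorname{dist}(0,\operatorname{supp}p_0)^2>0 .$$

By Cauchy–Schwarz, $\int_0^ue^{u'-u}|G|\,du'\to0$. Finally,

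$$x(u)=e^{-u}x(0)+\int_0^ue^{u'-u}(a+G)\,du',$$

and every weighted average of values of $a$ lies in $K$. Hence $\operatorname{dist}(x(u),K)\to0$. ∎

### F.2 The Midpoint Trap

Let $\rho=w/(4\omega+1)<1/4$. The requested class is $\{(1,\pm2)\}$ and the other class is $\{(\rho,\pm1)\}$. Writing $Y=(Y_1,Y_2)$, we have

$$a=(1,2\tanh2Y_2),\qquad b=Pa+(1-P)(\rho,\tanh Y_2),$$

$$\log\frac P{1-P}=(1-\rho)Y_1-\frac{4-\rho^2}2\,s+\log\frac{\cosh2Y_2}{\cosh Y_2}. \tag{15}$$

Let $\alpha$ and $\chi$ be the polar angles of $a$ and $b$. For small $|Y_2|$ the cap is inactive, and

$$\Phi=\cos\big(w(\alpha-\chi)\big)\,a+|a|\sin\big(w(\alpha-\chi)\big)\,(-\sin\chi,\cos\chi).$$

This is smooth in $(Y_2,P)$ and equals $(1,0)$ whenever $Y_2=0$. At $(Y_2,P)=(0,0)$,

$$\partial\Phi_2/\partial Y_2=4+w(4-1/\rho)=-1 .$$

So there is $\eta\in(0,1)$ such that $|Y_2|\le\eta$ and $P\le\eta$ imply $Y_2\Phi_2\le-Y_2^2/2$ and $0<\Phi_1<3/2$.

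Choose $s_0\ge4$ with $e^{1-s_0/3}<\eta$, and consider the region

$$s\ge s_0,\qquad|Y_2|\le\eta,\qquad0\le Y_1/s\le3/2 .$$

In this region, (15) gives $P\le e^{1-s/3}<\eta$. Equation (2) then gives

$$\frac{d(Y_2^2)}{ds}=\frac{Y_2^2}s+Y_2\Phi_2\le-\frac{Y_2^2}4,\qquad\frac{d(Y_1/s)}{ds}=\frac{\Phi_1-Y_1/s}{2s}.$$

The region is therefore forward invariant. Inside it $Y_2\to0$, so $\Phi\to(1,0)$ and $Y_s/s\to(1,0)$.

For $\xi=0$ the solution is $Y_s=(s,0)$. In the variables $(Y_s/\sqrt s,\sqrt s)$, the vector field is smooth near this solution for $0\le s\le s_0$. By continuous dependence, every $\xi$ in a neighborhood of zero reaches the region at time $s_0$. This neighborhood has positive Gaussian measure. ∎

## G. Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** The bound $f(\gamma)=O(\gamma)$ makes $\Phi$ a guidance rule, as in Appendix D. If $f(\pi)>\pi/3$, letting $\gamma\to\pi$ and $\rho\to0$ in (9) gives a negative margin. If $f(\pi)\le\pi/3$, then (11) and (13) show that $M\ge0$ everywhere exactly when $\Gamma(f(\gamma))\le\gamma$ for all $\gamma$. Theorems 3.2 and 3.3 give the equivalence.

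For $\varphi\le\pi/3$, formula (5) yields

$$\sin\Gamma(\varphi)\le\sin^2(\varphi/2)\tan(\varphi/2)\le1.11\,(\varphi/2)^3 .$$

Since $\Gamma(\varphi)<0.142$, we also have $\Gamma\le1.01\sin\Gamma$. Hence $\Gamma(\varphi)\le\varphi^3/7$, and Algorithm 1 satisfies the criterion. Its norm bound follows from (10). ∎

**Proposition 4.2.** The point $a$ is a competitor in the projection, so $|w(a-b)-G|^2\le w^2|a-b|^2$. Equivalently,

$$|G|^2\le2w\langle G,a-b\rangle .$$

This gives $|G|\le2w|a-b|$, so $\Phi$ is a guidance rule. Since $M=|a-b|^2+2\langle G,a-b\rangle$, it also gives $|G|^2\le wM$. Apply Theorems 3.2 and 3.7(i). ∎
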